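\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Av}{\mathop{\mathrm{Av}}\nolimits}
\newcommand{\odd}{\mathbf{1}_{\mathrm{odd}}}

\begin{document}

\title{Random Multi-Overlap Structures for $p$-XOR-SAT\\
with odd $p$ at large connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized bound and the extended variational principle for
$p$-XOR-SAT, the diluted $p$-spin glass, are known for even $p$.
We extend them to odd $p$, with a corrected trial function, when there is no
external field, $\alpha\tanh^2\beta$ is bounded and $\beta$ is small.
Here $\alpha$ is the connectivity and $\beta$ the inverse temperature.
The correction is the square of the defect in the cavity equations.
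We also prove that it cannot be omitted. In the spin glass part of this
regime, the infimum of the M\'ezard-Parisi functional lies strictly below
the limiting pressure. Thus, for every odd $p\geq3$, there are connectivities
and temperatures at which the hierarchical replica bound and the
M\'ezard-Parisi formula, in their usual form, are false.
\end{abstract}

\noindent{\em Key words and phrases:} diluted spin glasses, odd interactions,
replica bounds, M\'ezard-Parisi formula, ultrametric overlap structures.

\section{Introduction}

Aizenman, Sims and Starr (\cite{ass}) wrote the pressure of the
Sherrington-Kirkpatrick model as an infimum over Random Overlap Structures.
De Sanctis (\cite{ds1,ds2}) introduced Random Multi-Overlap Structures
(RaMOSt) to do the same for diluted models. In \cite{ds2} he obtained a
Generalized Bound and an Extended Variational Principle for K-SAT and
$p$-XOR-SAT with $K$ and $p$ even. For ultrametric structures the bound is
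due to Franz and Leone (\cite{fl}) and to Panchenko and Talagrand (\cite{pt}).
Panchenko (\cite{mp}) and OpenAI (\cite{oai}) recently proved that ultrametric
structures suffice to reach the infimum. This is the M\'ezard-Parisi formula.
It is established in \cite{mp} for K-SAT with every $K$, and for $p$-XOR-SAT
with even $p$. For odd $p$, \cite{mp} shows that the pressure is at least the
M\'ezard-Parisi infimum, and only the Generalized Bound is missing.

That bound has been expected to hold for odd $p$ since \cite{fl,flt}, on the
ground that the multi-overlaps of the system should be non-negative; see also
\cite{bds}. In the non-diluted model this reasoning is correct, by
Talagrand's positivity principle (\cite{tal,pos}), and the Parisi formula
holds for odd $p$ too (\cite{book}).

Here we decide the question at large connectivity and in zero external field.
We keep $\alpha\tanh^2\beta$ below an arbitrary constant and take $\beta$ small
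enough, a regime which reaches arbitrarily far into the spin glass phase.
For every $p$ we prove a Generalized Bound (Theorem \ref{bound}) and an exact
Extended Variational Principle (Theorem \ref{evp}), after adding to the trial
function a term that vanishes on solutions of the cavity equations. For odd
$p$ we then prove that, in the spin glass phase, both statements fail without
this term (Theorem \ref{fail}). The failure comes from the signs of the
multi-overlaps of the \emph{trial} structure.

The reversed bound is deduced from the structural theorems of \cite{mp}.
Theorem \ref{bound} uses Talagrand's method of decoupling one spin
(\cite{tal}), and the comparison with Gaussian fields goes back to Guerra and
Toninelli (\cite{gt}). The idea that the pressure of a non-convex model should
be sought among the critical values of the trial function is known from
Gaussian vector and multi-species models (\cite{cm,cim}).

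\section{Model, Notations, Definitions}

Let $P_\lambda$ denote a Poisson variable of mean $\lambda$. On
$\{-1,1\}^N$ consider
\begin{equation*}
H=-\sum_{\nu=1}^{P_{\alpha N}}J_\nu\,\sigma_{i^1_\nu}\cdots\sigma_{i^p_\nu}\ ,
\end{equation*}
where the indices are uniform, the $J_\nu=\pm1$ are symmetric, and all these
variables are independent. We put
\begin{equation*}
t=\tanh\beta\ ,\qquad b^2=\alpha t^2\ ,\qquad
F_N=\frac1N\E\ln\sum_\sigma e^{-\beta H}-\ln2-\alpha\ln\cosh\beta\ .
\end{equation*}
Thus $F_N$ is the pressure obtained by giving each clause the weight
$1+tJ\sigma_{i^1}\cdots\sigma_{i^p}$ and taking the uniform average
$\Av_\sigma$ over the spins. The same constant is subtracted from all
trial functions.

\begin{definition}
An \emph{Ultrametric RaMOSt} $y$ consists of
\begin{itemize}
\item numbers $0=m_0<m_1<\dots<m_R<m_{R+1}=1$ and the weights $\xi_\gamma$,
$\gamma\in\mathbb N^R$, of the Ruelle cascade with parameters $m_1,\dots,m_R$;
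\item a random function
$y(\gamma)=h(\omega_\emptyset,\omega_{\gamma_1},\dots,
\omega_{\gamma_1\cdots\gamma_R})\in[-1,1]$, where $h$ is measurable and the
\emph{marks} $\omega$ are independent uniform variables, independent of $\xi$.
\end{itemize}
Its \emph{multi-overlap kernel} is
$y_n=\E_\omega\,y(\gamma^1)\cdots y(\gamma^n)$.
\end{definition}

These are the hierarchical trials of \cite{pt,mp}. Dropping the root mark
does not change the infimum of the trial function (\cite[Section 4.4]{mp}).
We may draw each mark from a law that depends on the earlier marks of its
path, since such a draw can be coded by a uniform variable. Kernels take
values in $[-1,1]$, as do the multi-overlaps of the Boltzmann RaMOSt of
\cite{ds2}.

Let $\gamma\wedge\gamma'$ be the level of the last common ancestor of two
leaves. The kernel $y_n$ depends only on the \emph{shape}
$(\gamma^l\wedge\gamma^{l'})_{l,l'\leq n}$ of the replicas. In particular
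$y_2=Q_{\gamma^1\wedge\gamma^2}$, where $0\leq Q_0\leq\dots\leq Q_R\leq1$ are
the second moments of the martingale obtained by revealing the marks along a
path. Every such sequence occurs, for instance for a martingale with
values $\pm\sqrt{Q_i}$.

We use two standard properties of the cascades (\cite{book,pt2}).

\smallskip\noindent
(C1) The law $\Delta$ of $\gamma^1\wedge\gamma^2$ is given by
$\Delta_i=m_{i+1}-m_i$. Given the shape of $n$ replicas, the law of
$\gamma^1\wedge\gamma^{n+1}$ is
$\frac1n(\Delta+\sum_{l=2}^n\delta_{\gamma^1\wedge\gamma^l})$.

\smallskip\noindent
(C2) Let $X$ be an integrable function of the marks
$\omega_0,\dots,\omega_R$ on a path, with $\E[e^{|X|}\mid\omega_0]<\infty$. Put
\begin{equation}\label{rec}
X_R=X\ ,\qquad X_{i-1}=\frac1{m_i}\ln\E_{\omega_i}e^{m_iX_i}\ .
\end{equation}
Then $\E\ln\sum_\gamma\xi_\gamma e^{X(\gamma)}=\E X_0$. If replicas are drawn
with weights proportional to $\xi_\gamma e^{X(\gamma)}$, the law of their shape
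is unchanged. Given the shape, the root mark keeps its law, and the other marks
on their paths are drawn from the transition densities
$e^{m_i(X_i-X_{i-1})}$, independently on different branches. In particular, if
$X$ is a sum of functions of independent families of marks, these families
stay independent given the shape.

\smallskip
The symbol $\langle\cdot\rangle$ denotes the Gibbs average over replicas
followed by the quenched average, and $\|f\|=\langle f^2\rangle^{1/2}$.
By (C2), on functions of the shape they are the same for all systems built on
a given cascade. The multi-overlaps of the spins are
$q_n=\frac1N\sum_i\sigma^1_i\cdots\sigma^n_i$. A set of replicas used as a
subscript, as in $y_I$ or $q_{13}$, specifies the arguments.
\emph{Unless stated otherwise, sums over $n$ or $k$ run over the even integers
$2,4,\dots$} For a family $f=(f_n)$ we put $\|f\|_*=\sum_n4^{-n}\|f_n\|$.

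Let $u_\nu(\gamma)$ be independent products of $p-1$ independent copies of
$y(\gamma)$. The \emph{one-spin system} gives $(\sigma,\gamma)$, $\sigma=\pm1$,
the weight $\xi_\gamma W(\sigma,\gamma)$, where
\begin{equation*}
W(\sigma,\gamma)=\prod_{\nu=1}^{P_{p\alpha}}
\bigl(1+tJ_\nu\sigma u_\nu(\gamma)\bigr)\ .
\end{equation*}
With $y^1,\dots,y^p$ independent copies of $y$, the site and link terms are
\begin{equation*}
V(y)=\E\ln\sum_\gamma\xi_\gamma\Av_\sigma W\ ,\qquad
L(y)=\E\ln\sum_\gamma\xi_\gamma\bigl(1+tJy^1(\gamma)\cdots y^p(\gamma)\bigr)\ .
\end{equation*}
On an Ultrametric RaMOSt the trial function $G_N$ of \cite{ds2} factorizes,
and for every $N$ it equals the M\'ezard-Parisi functional
\begin{equation}\label{G}
G(y)=V(y)-(p-1)\alpha L(y)
=V(y)+(p-1)\alpha\sum_n\frac{t^n}{n}\langle y_n^p\rangle\ .
\end{equation}

\begin{definition}
The \emph{cavity image} $\Gamma y$ is the Ultrametric RaMOSt, on the same
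cascade, whose marks are those of the one-spin system, drawn as in {\rm(C2)}
with $X=\ln\Av_\sigma W$, and whose value is $\Av_\sigma\sigma W/\Av_\sigma W$.
The \emph{defect} of $y$ is
\begin{equation*}
D(y)=\sum_n4^{-n}\|(\Gamma y)_n-y_n\|\leq1\ .
\end{equation*}
\end{definition}

By (C2), $(\Gamma y)_n$ is the mean of $\sigma^1\cdots\sigma^n$ in the one-spin
system, given the shape. Hence $D(y)=0$ expresses the cavity equations.

\section{The Structure of the model}

Everything below rests on derivatives with respect to a connectivity.
From now on $t\leq1/32$. Suppose that the weight of a system contains
$P_\lambda$ independent factors $1+tJa$, where $a$ is a random function of the
configuration, $|a|\leq1$, and $J$ is an independent symmetric sign. Write
$a_I=\E_a\prod_{l\in I}a^l$, where $a^l$ is the value on replica $l$.
Differentiating in $\lambda$ amounts to inserting one more factor. Expanding in
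$t$ and averaging over $J$ gives
\begin{equation}\label{dlog}
\frac{d}{d\lambda}\E\ln Z=-\sum_n\frac{t^n}{n}\langle a_{1\cdots n}\rangle\ .
\end{equation}
Let $f$ be a bounded non-random function of $k$ replicas and $\Omega$ the
Gibbs average. The new factor turns $\Omega(f)$ into
$\Omega(f\prod_{l\leq k}(1+tJa^l))/(1+tJ\Omega(a))^k$. Therefore
\begin{equation}\label{df}
\frac{d}{d\lambda}\langle f\rangle=\sum_nt^n\sum_{|I|=n}c_I\langle fa_I\rangle\ ,
\qquad\sum_{|I|=n}|c_I|\leq2^k3^n\ ,
\end{equation}
with coefficients depending only on $k$ and $I$. Indeed the last sum is the
coefficient of $z^n$ in $((1+z)/(1-z))^k$, which we bound by taking $z=1/3$.
For $k=2$ and symmetric $f$, the term $n=2$ is
\begin{equation}\label{two}
t^2\langle f\,(a_{12}-4a_{13}+3a_{34})\rangle\ .
\end{equation}

\begin{lemma}\label{lip}
Let $y,y'$ be Ultrametric RaMOSt on the same cascade and put
$\kappa_n=(y'_n)^{p-1}-y_n^{p-1}$. Consider the one-spin system with
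$P_{(1-s)p\alpha}$ clauses built from $y$ and $P_{sp\alpha}$ built from $y'$,
and let $z^s$ be the corresponding cavity image. Then
\begin{align}
V(y')-V(y)&=-p\alpha\int_0^1\sum_n\frac{t^n}{n}
\langle z^s_n\kappa_n\rangle\,ds\ ,\label{dV}\\
\|z^s_k-z^0_k\|&\leq2^kp\alpha\sum_n(3t)^n\|\kappa_n\|\ .\label{dz}
\end{align}
Hence $G$ and $D$ are Lipschitz functions of the kernel for $\|\cdot\|_*$,
uniformly in the cascade.
\end{lemma}

\begin{proof}
The first formula is (\ref{dlog}). For the second, apply (\ref{df}) to
$f=\sigma^1\cdots\sigma^k f_0$, where $f_0$ is a function of the shape with
$\|f_0\|=1$. Use the Cauchy-Schwarz inequality, integrate in $s$, and take the
supremum over $f_0$.
\end{proof}

The two-replica kernel enters (\ref{dz}) with a weight of order $b^2$. All the
others together have a weight of order $b^2t^2$. We will use this repeatedly.

\section{Generalized Bound and Extended Variational Principle}

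Fix an Ultrametric RaMOSt $y$ and $s\in[0,1]$. The interpolating system has
configurations $(\sigma,\gamma)$, weights $\xi_\gamma$, and $P_{s\alpha N}$
clauses of the model. Each site $i$ also carries $P_{(1-s)p\alpha}$ independent
trial clauses $1+tJ\sigma_iu(\gamma)$. This interpolation leads to the following

\begin{theorem}[Generalized Bound]\label{bound}
Let $p\geq2$ be of either parity and let $b_0>0$. There are $t_0,C>0$,
depending only on $p$ and $b_0$, such that if $t\leq t_0$ and
$\alpha t^2\leq b_0^2$, then every Ultrametric RaMOSt satisfies
\begin{equation*}
\limsup_{N\to\infty}F_N\leq G(y)+Ct^2D(y)^2\ .
\end{equation*}
\end{theorem}

\begin{proof}
Constants depend only on $p$ and $b_0$.
We use the positivity principle in the form of \cite{pos}. Let $g(\sigma)$ be
a centered Gaussian field with covariance
$v^2\sum_{\ell\geq1}4^{-\ell}x_\ell^2q_{12}^\ell$, where the $x_\ell$ are
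independent and uniform on a fixed bounded interval. For every $\varepsilon>0$
there is $v$, independent of $N$, such that after tilting any probability
measure on $\{-1,1\}^N$ by $e^g$ the expected probability of
$q_{12}\leq-\varepsilon$ is at most $\varepsilon$. We include the factor $e^g$
in the interpolating system. It changes the pressure by $O(v^2/N)$.

At $s=1$ the pressure is $F_N+o(1)$. At $s=0$ it is $V(y)+o(1)$, by (C2).
From (\ref{G}) and (\ref{dlog}),
\begin{equation}\label{sumrule}
G(y)-F_N=\alpha\int_0^1\sum_n\frac{t^n}{n}\langle B(q_n,y_n)\rangle\,ds+o(1)\ ,
\end{equation}
where $B(q,y)=q^p-pqy^{p-1}+(p-1)y^p=p\int_y^q(z^{p-1}-y^{p-1})\,dz$.
On $[-1,1]^2$ we have $|B|\leq p^2(q-y)^2$. On $[0,1]^2$, inserting the factor
$z^{p-2}\leq1$ in the integral gives $B\geq\frac12(q^{p-1}-y^{p-1})^2$. Put
\begin{equation*}
e=\|q_2^{p-1}-y_2^{p-1}\|\ ,\qquad\delta=\sum_k4^{-k}\|q_k-y_k\|\ .
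\end{equation*}
Since $y_2\geq0$ and the negative part of $q_2$ has mean at most
$2\varepsilon$,
\begin{equation}\label{rem}
\alpha\sum_n\frac{t^n}{n}\langle B(q_n,y_n)\rangle\geq
b^2\Bigl(\frac{e^2}4-C\varepsilon-Ct^2\delta^2\Bigr)\ .
\end{equation}
It is enough to prove that, uniformly in $s$,
\begin{equation}\label{slave}
\delta\leq C\bigl(e+D(y)\bigr)+o(1)\ .
\end{equation}
Indeed, for small $t$ the terms in $e^2$ in (\ref{rem}) then have a
non-negative sum, and we let $N\to\infty$ and $\varepsilon\to0$ in
(\ref{sumrule}).

To prove (\ref{slave}) we weaken a fixed number $r$ of sites. Take
$\lambda_1,\dots,\lambda_r\in[0,1]$ and $\lambda_i=1$ for $i>r$. Give the
clause on $(i_1,\dots,i_p)$ the intensity
$s\alpha N^{1-p}\lambda_{i_1}\cdots\lambda_{i_p}$, and give the trial clauses
at site $i$ the intensity $p\alpha(1-s\lambda_i)$. Let $e(r)$ and
$\delta_k(r)$ be the suprema of $\|q_2^{p-1}-y_2^{p-1}\|$ and $\|q_k-y_k\|$
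over these systems, and let $\delta(r)=\sum_k4^{-k}\delta_k(r)\leq1$.
Thus $e(0)=e$ and $\delta(0)=\delta$. By (\ref{df}),
\begin{equation}\label{dlambda}
\frac{\partial\langle f\rangle}{\partial\lambda_i}
=sp\alpha\sum_nt^n\sum_{|I|=n}c_I\Bigl\langle f\prod_{l\in I}\sigma_i^l\;
\bigl((q^\lambda_I)^{p-1}-y_I^{p-1}\bigr)\Bigr\rangle\ ,
\end{equation}
where $q^\lambda_I=\frac1N\sum_{i'}\lambda_{i'}\prod_{l\in I}\sigma^l_{i'}
=q_I+O(r/N)$. For a non-negative function $f$ of two replicas, the right side
is at most $C\langle f\rangle$ in absolute value. Gronwall's inequality gives
a constant $\Lambda\geq1$ with
\begin{equation}\label{gron}
e(r)\leq\Lambda^re\ .
\end{equation}

Consider a system with $r$ weakened sites and put $i=r+1$. By symmetry among
the other sites,
\begin{equation*}
\|q_k-y_k\|^2=\langle f\rangle+O(r/N)\ ,\qquad
f=(\sigma_i^1\cdots\sigma_i^k-y_k)(q_k-y_k)\ .
\end{equation*}
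Now lower $\lambda_i$ from $1$ to $0$. By (\ref{dlambda}) and the
Cauchy-Schwarz inequality, $\langle f\rangle$ changes by at most
\begin{equation*}
C2^k\delta_k(r+1)\bigl(e(r+1)+t^2\delta(r+1)\bigr)+o(1)\ .
\end{equation*}
At $\lambda_i=0$ we may set $\sigma_i=1$ inside $q_k$ and inside $g$, at the
cost of $O((1+k^2v^2)/N)$. For $g$ this follows by Gaussian interpolation,
since its covariance changes by $O(v^2/N)$. Site $i$ is then a one-spin system,
independent of the rest given the shape, by (C2). So at $\lambda_i=0$
\begin{equation*}
\langle f\rangle=\langle((\Gamma y)_k-y_k)(q_k-y_k)\rangle+o(1)
\leq\|(\Gamma y)_k-y_k\|\,\delta_k(r+1)+o(1)\ .
\end{equation*}
For fixed $r$ and $\varepsilon$ all these errors are $O(2^k/N)$. Add the two
bounds, take square roots, and sum with weights $4^{-k}$. The Cauchy-Schwarz
inequality yields
\begin{equation*}
\delta(r)^2\leq\delta(r+1)\bigl(D(y)+Ce(r+1)+Ct^2\delta(r+1)\bigr)+o(1)\ .
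\end{equation*}
Use $\sqrt{aa'}\leq a/(4\Lambda)+\Lambda a'$ and (\ref{gron}). For $t$ small
enough we obtain
\begin{equation*}
\delta(r)\leq\frac{\delta(r+1)}{2\Lambda}+C\bigl(D(y)+\Lambda^re\bigr)+o(1)\ .
\end{equation*}
After $r$ iterations, $\delta\leq C(D(y)+e)+2^{-r}+o(1)$ with $C$ independent
of $r$. Since $r$ is arbitrary, this proves (\ref{slave}).
\end{proof}

The opposite inequality comes from \cite{mp}. We need it with the additional
information that the defect is small.

\begin{proposition}[Reversed Bound]\label{rev}
For $p\geq2$ of either parity there is a sequence of Ultrametric RaMOSt $w$
along which $D(w)\to0$ and $\limsup G(w)\leq\liminf_NF_N$.
\end{proposition}

\begin{proof}
A \emph{spin law} $\pi$ is the law of an array of signs $(\sigma_i^l)$,
exchangeable in the sites $i$ and in the replicas $l$. It is represented by a
random Gibbs measure. An Ultrametric RaMOSt defines a spin law by giving
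$\sigma_i^l$ the mean $y^i(\gamma^l)$, with an independent copy $y^i$ at each
site. A new spin can be attached to any spin law through $P_{p\alpha}$ clauses
on fresh sites. Let $G(\pi)$ be the resulting increment of the mean logarithm
of the partition function, minus the increment due to $P_{(p-1)\alpha}$ clauses
on fresh sites. This extends (\ref{G}).

In \cite[Section 3]{mp} the model is enlarged by Gaussian fields and clauses
depending on a parameter $\epsilon>0$. Their contributions to the Hamiltonian
per site, to the field on a new spin and to the subtracted clauses have mean
supremum norm $O(\sqrt\epsilon)$. It is proved there, with no condition on the
parity of $p$, that the enlarged model has a spin law $\pi_\epsilon$ with the
following properties.
\begin{itemize}
\item[(a)] Its cavity functional is at most the lower limit of the pressure
(Theorem 3.1).
\item[(b)] After finitely many new spins are attached, the joint moments of
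the new spins and of fresh old ones equal the corresponding moments of
$\pi_\epsilon$ (equation (3.12)).
\item[(c)] It is a limit, in finite-dimensional distributions, of mixtures of
ultrametric spin laws (Theorem 4.2 and Proposition 4.3).
\end{itemize}

Attach to $\pi$ two new spins $\hat\sigma_1,\hat\sigma_2$, using the clauses of
the original model, and let $\sigma_1,\sigma_2$ be fresh old spins. Put
\begin{equation*}
K_n(\pi)=\Bigl\langle\prod_{i=1}^2
(\hat\sigma_i^1\cdots\hat\sigma_i^n-\sigma_i^1\cdots\sigma_i^n)\Bigr\rangle\ ,
\qquad K=\sum_n4^{-n}K_n\ .
\end{equation*}
With the clauses of the enlarged model, the four terms of
$K_n(\pi_\epsilon)$ would cancel, by (b). Hence
$K_n(\pi_\epsilon)=O(n\sqrt\epsilon)$. Likewise (a) gives
$G(\pi_\epsilon)\leq\liminf F_N+O(\sqrt\epsilon)$.

Both $G$ and $K$ are bounded, affine and continuous in $\pi$. Indeed, given the
Poisson counts, the inserted factors are bounded above and away from zero.
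Logarithms and denominators can thus be approximated uniformly by polynomials,
whose averages are finite combinations of spin moments. By (c), for every
$M\geq1$ we can choose $\epsilon$, then a mixture, and then one of its components
$w$, so that
\begin{equation*}
G(w)+MK(w)\leq\liminf_NF_N+1/M\ .
\end{equation*}
For an ultrametric law the four sites are independent given the shape, so that
$K_n(w)=\|(\Gamma w)_n-w_n\|^2$ and $K(w)\geq D(w)^2$. Since $G$ is bounded,
the claim follows as $M\to\infty$.
\end{proof}

Decrease $t_0$ so that $Ct_0^2\leq1$ in Theorem \ref{bound}. The two bounds
together give

\begin{theorem}[Extended Variational Principle]\label{evp}
Let $p\geq2$ be of either parity, $\alpha t^2\leq b_0^2$ and
$t\leq t_0(p,b_0)$. Then $F=\lim_NF_N$ exists, and
\begin{equation*}
F=\inf_y\bigl\{G(y)+D(y)^2\bigr\}
=\lim_{\varepsilon\downarrow0}\ \inf_{D(y)\leq\varepsilon}G(y)\ ,
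\end{equation*}
where $y$ runs over the Ultrametric RaMOSt.
\end{theorem}

\section{Replica Symmetry Breaking and a RaMOSt below the pressure}

For even $p$ the defect can be dropped from Theorem \ref{evp}. We now show
that for odd $p$ it cannot.

Let $\zeta_y$ be the law of $y_2$, and let $U(\gamma)$ be a centered Gaussian
field with covariance $pb^2y_2^{p-1}$. Then
\begin{equation*}
\mathcal P(\zeta_y)=\E\ln\sum_\gamma\xi_\gamma\cosh U(\gamma)-\frac12\E U^2
+\frac{(p-1)b^2}{2}\langle y_2^p\rangle
\end{equation*}
is the Parisi functional of the Gaussian model with covariance
$Nb^2q_{12}^p$, minus $\ln2+b^2/2$. It extends to a weakly continuous function
of probability measures on $[0,1]$ (\cite{book}), and $\mathcal P(\delta_0)=0$.
Auffinger and Chen proved that the support of every minimizer contains $0$
(\cite[Theorem 1]{ac}).

The Gaussian model is in its spin glass phase when $\min\mathcal P<0$.
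This holds whenever $b^2>2\ln2$. To see it, take $R=1$, $Q_0=0$, $Q_1=1$ and
$m_1=\sqrt{2\ln2}/b$. The inequality $(2\cosh u)^{m_1}\leq2\cosh(m_1u)$ gives
$\mathcal P\leq-\frac12(b-\sqrt{2\ln2})^2$.

\begin{theorem}[Failure of the uncorrected bound]\label{fail}
Let $p\geq3$ be odd and let $b>0$ satisfy $\min\mathcal P<0$, for example
$b^2>2\ln2$. There are $t_1,c,C>0$, depending only on $p$ and $b$, such that
for $0<t\leq t_1$ and $\alpha=b^2/t^2$,
\begin{equation*}
c\,t^{8(p-1)/p}\leq F-\inf_yG(y)\leq Ct^2\ .
\end{equation*}
In particular, some Ultrametric RaMOSt with finitely many levels has
$G(y)<F_N$ for all large $N$.
\end{theorem}

The upper bound is contained in Theorem \ref{bound}. For the lower bound we
start from a structure with $G$ close to $F$ and symmetric magnetizations, and
bias their signs. The bias has a positive first moment and a negative third
moment. In the link term these moments are raised to the odd power $p$, and
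they can be made to cancel. In the site term they are raised to the even power
$p-1$, and the bias lowers $V$.

In this section and in the Appendix, $c$ and $C$ are positive constants
depending only on $p$ and $b$. The number $t$ is fixed and small in terms of
them.

\subsection*{A symmetric structure}

Fix a level $j\geq1$. A \emph{cluster} is the set of replicas below a vertex of
level $j$. A shape is \emph{odd} if some cluster has an odd number of replicas,
and \emph{even} otherwise. We call $w$ \emph{symmetric at level $j$} if
$w(\gamma)$ has as a factor a symmetric sign, attached to the ancestor of
$\gamma$ at level $j$ and independent of everything else. The kernel of such a
$w$ vanishes on odd shapes. So does the kernel of $\Gamma w$. Indeed, reversing
this sign in the first input of every clause, at one vertex of level $j$,
preserves $\Av_\sigma W$ and reverses $\Av_\sigma\sigma W$ below that vertex.

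\begin{lemma}\label{sym}
There is $c_0=c_0(p,b)>0$ such that the sequence of Proposition \ref{rev} can
be chosen with each $w$ symmetric at some level $j$, where
$c_0\leq m_j\leq1-c_0$ and $Q_j\geq c_0$.
\end{lemma}

\begin{proof}
Consider one spin with $P_{sp\alpha}$ trial clauses and the factor
$\exp(\sqrt{1-s}\,\sigma U-\frac{1-s}2\E U^2)$. In the $s$-derivative of its
pressure, Gaussian integration by parts cancels the term $n=2$ of
(\ref{dlog}). Hence for every $y$
\begin{equation}\label{gauss}
|G(y)-\mathcal P(\zeta_y)|\leq Ct^2\ .
\end{equation}
Together with Theorem \ref{bound} this gives $F\leq\min\mathcal P+Ct^2<0$.
Along the sequence $w$ we therefore have
$\mathcal P(\zeta_w)\leq\min\mathcal P+Ct^2+o(1)$.

Put $q_*=\min\{1/2,1/(200pb^2)\}$. Every minimizer of $\mathcal P$ charges
$[0,q_*)$. By compactness, $\zeta_w([0,q_*))\geq c$ for small $t$ and far enough
in the sequence. Let $j$ be the first level with $Q_j>q_*$. Then
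$m_j=\zeta_w([0,q_*])\geq c$, so $j\geq1$. Let $\bar w$ be $w$ multiplied by
independent signs at level $j$, so that $w_n-\bar w_n=w_n\odd$. If there is no
such level, put $\bar w=0$ and call all shapes odd.

On odd shapes $(\Gamma\bar w)_n=0$ and $w_2^{p-1}\leq q_*w_2$. So (\ref{dz})
gives
\begin{equation*}
\|w\odd\|_*\leq D(w)+\frac{p\alpha}3\sum_n(3t)^n\|w_n^{p-1}\odd\|
\leq D(w)+(48pb^2q_*+Ct^2)\|w\odd\|_*\ .
\end{equation*}
Thus $\|w\odd\|_*\leq2D(w)\to0$, and by Lemma \ref{lip} we may replace $w$
with $\bar w$. Now (\ref{gauss}) gives
$\mathcal P(\zeta_{\bar w})\leq\frac12\min\mathcal P<0$ eventually. Since
$\mathcal P$ is continuous and vanishes at $\delta_0$, the mass of
$\zeta_{\bar w}$ at $0$ is at most $1-c$. Hence the level $j$ exists and
$m_j\leq1-c$.
\end{proof}

Take $w$ from this sequence and put $m=m_j$ and $x=\Gamma w$. Since
$D(w)\to0$, Lemma \ref{lip} gives $\limsup G(x)\leq F$. Theorem \ref{fail}
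will follow once we construct $y$ with
\begin{equation}\label{goal}
G(y)\leq G(x)-c\,t^{8(p-1)/p}\ .
\end{equation}

\subsection*{The bias}

The \emph{type} $\eta$ of a cluster is the collection of the marks of $x$ on
its path at the levels $0,\dots,j-1$. Let $\bar u_\nu$ be the conditional mean
of $u_\nu$ given its marks up to level $j$, for their original uniform law, and
put $S=t\sum_\nu J_\nu\bar u_\nu$. This is a function of the marks of $x$ up to
level $j$. For a bounded function $\phi$, and for a shape $\tau$ of three
replicas in one cluster, define under the law of $x$
\begin{equation*}
d_1(\phi,\eta)=\E[\phi(S)x(\gamma)\mid\eta]\ ,\qquad
d_\tau(\phi,\eta)=\E[\phi(S)x(\gamma^1)x(\gamma^2)x(\gamma^3)\mid\eta]\ .
\end{equation*}
Let $\mu(\tau)$ be the probability of $\tau$ in the cascade with parameters
$m_j,\dots,m_R$. By (C1), $\mu$ has total mass $(1-m)(2-m)/2\geq c$. Put
$\iota=c_0^3/(100p)$. The next lemma is proved in the Appendix.

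\begin{lemma}\label{rich}
There are functions $\phi_1,\phi_2$ bounded by $1$, non-random numbers
$\bar g_\tau\in[-C,-c]$ and $\bar r_\tau\in[-C,C]$, and a set $\mathcal A$ of
types of probability at least $1-\iota$, with the following properties. For
$\eta\in\mathcal A$ we have $d_1(\phi_i,\eta)\geq c$, $i=1,2$, and the quantities
\begin{equation*}
r_\tau(\eta)=\frac{d_\tau(\phi_2,\eta)}{d_1(\phi_2,\eta)}\ ,\qquad
g_\tau(\eta)=\frac{d_\tau(\phi_1,\eta)}{d_1(\phi_1,\eta)}-r_\tau(\eta)
\end{equation*}
are within $Ct$ of $\bar r$ and $\bar g$ in $L^2(\mu)$.
\end{lemma}

Fix a small constant $\bar a>0$ and put $\bar d=\bar a\bar g+\rho\bar r$,
where $\rho>0$ solves
\begin{equation}\label{cancel}
\rho^p+\frac{t^2}3\int\bar d^{\,p}\,d\mu=0\ .
\end{equation}
This is the only step that needs $p$ odd. Since $\bar g\leq-c$, the left side
is negative for $0\leq\rho\leq ct^{2/p}$. It is positive at $\rho=Ct^{2/p}$.
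So there is a solution with
\begin{equation}\label{rho}
ct^{2/p}\leq\rho\leq Ct^{2/p}\ ,
\end{equation}
and then $\bar d\leq-c$. For $\eta\in\mathcal A$ define $a(\eta)$ by
\begin{equation}\label{orth}
\int\bar d^{\,p-1}\bigl(a(\eta)g(\eta)+\rho r(\eta)-\bar d\,\bigr)\,d\mu=0\ .
\end{equation}
The coefficient of $a(\eta)$ is at most $-c$, and $a(\eta)=\bar a+O(t)$. Set
\begin{equation*}
\phi_\eta=a(\eta)\frac{\phi_1}{d_1(\phi_1,\eta)}
+(\rho-a(\eta))\frac{\phi_2}{d_1(\phi_2,\eta)}\quad(\eta\in\mathcal A)\ ,
\qquad\phi_\eta=0\quad(\eta\notin\mathcal A)\ .
\end{equation*}
We take $\bar a$ small enough that $|\phi_\eta|\leq1$. For $\eta\in\mathcal A$,
\begin{equation}\label{dd}
d_1(\phi_\eta,\eta)=\rho\ ,\qquad
d_\tau(\phi_\eta,\eta)=a(\eta)g_\tau(\eta)+\rho r_\tau(\eta)\ .
\end{equation}
The difference between the last function and $\bar d$ is bounded, has norm
$O(t)$ in $L^2(\mu)$, and is orthogonal to $\bar d^{\,p-1}$.

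Add to each mark of level $j$ a sign $\varsigma$ with conditional mean
$\phi_\eta(S)$, drawn with fresh randomness, and define
\begin{equation*}
y(\gamma)=\varsigma_{\gamma_1\cdots\gamma_j}\,x(\gamma)\ .
\end{equation*}
This is an Ultrametric RaMOSt. Given their types, the clusters contribute
independent factors to its kernel. A cluster of even size contributes as it
does for $x$, so $y_n=x_n$ on even shapes. Clusters of size one and three
contribute (\ref{dd}) if their type is in $\mathcal A$, and zero otherwise.

\subsection*{The link term}

Fix the types $\eta^1,\dots,\eta^p$ of the $p$ copies. Let $Y^y(z)$ be the value
at level $j-1$ of the recursion (\ref{rec}) for $\ln(1+zy^1\cdots y^p)$, and
define $Y^x$ in the same way. Write $Y^y(\pm t)=E\pm O$.

By (C2), $Y^y(z)=\E\ln\sum_\gamma\xi_\gamma(1+zy^1\cdots y^p)$ on the cascade
with parameters $m_j,\dots,m_R$, with the types held fixed. Expand the
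logarithm and keep the odd powers. A shape of three replicas which is not a
single cluster has a cluster of size one. Its contribution is at most
$t^3\rho^p=O(t^5)$. Hence
\begin{equation*}
O=t\prod_{i=1}^pd_1(\phi_{\eta^i},\eta^i)
+\frac{t^3}3\int\prod_{i=1}^pd_\tau(\phi_{\eta^i},\eta^i)\,d\mu(\tau)+O(t^5)\ .
\end{equation*}
Both products vanish if some type is outside $\mathcal A$. Otherwise expand the
second product around $\bar d^{\,p}$. The linear terms integrate to zero by
(\ref{orth}), and the higher ones to $O(t^2)$. By (\ref{cancel}), in all cases
\begin{equation*}
|O|\leq Ct^5\ .
\end{equation*}

At level $j$, passing from $x$ to $y$ only multiplies $z$ by the sign
$\varsigma^1\cdots\varsigma^p$. Moreover $Y^x$ is even, by the symmetry of $x$.
Therefore $e^{mY^y(t)}+e^{mY^y(-t)}=2e^{mY^x(t)}$, that is,
\begin{equation*}
E=Y^x(t)-\frac1m\ln\cosh(mO)\geq Y^x(t)-Ct^{10}\ .
\end{equation*}
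The remaining steps of (\ref{rec}) are the same for $x$ and $y$. They are
convex and monotone, and they commute with the addition of constants. Averaging
over $J$ we get $L(y)\geq L(x)-Ct^{10}$, and so
\begin{equation}\label{link}
-(p-1)\alpha L(y)\leq-(p-1)\alpha L(x)+Ct^8\ .
\end{equation}

\subsection*{The site term}

Apply Lemma \ref{lip} from $x$ to $y$. Here $\kappa_n=y_n^{p-1}\odd$. Put
$\theta=\rho^{2(p-1)}$. For two replicas in different clusters,
$(1-2\iota)\rho^2\leq y_2\leq\rho^2$. Hence
\begin{equation}\label{kappa}
(1-2p\iota)\,\theta\odd\leq\kappa_2\leq\theta\odd\ .
\end{equation}
An odd shape of four replicas has a cluster of size one, so
$|\kappa_4|\leq\rho^{p-1}$. With (\ref{rho}),
\begin{equation}\label{high}
\alpha\sum_{n\geq4}(3t)^n\|\kappa_n\|\leq C(t^2\rho^{p-1}+t^4)\leq C\rho\theta\ .
\end{equation}
So (\ref{dz}) gives $\|z^s_n-z^0_n\|\leq C2^n\theta$. The kernel $z_n^0$ vanishes
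on odd shapes, because it depends only on the kernel of $x$, which is that of
a symmetric structure. Thus $\langle z^0_n\kappa_n\rangle=0$, and (\ref{dV})
becomes
\begin{equation}\label{site1}
V(y)-V(x)=-\frac{pb^2}2\int_0^1\langle z^s_2\kappa_2\rangle\,ds
+O(\rho\theta^2)\ .
\end{equation}
Differentiate $\langle z_2^s\kappa_2\rangle=
\langle\sigma^1\sigma^2\kappa_{12}\rangle$ by (\ref{df}) and (\ref{two}).
The terms $n\geq4$ are $O(\rho\theta^2)$ by (\ref{high}), and replacing $z^s$
with $z^0$ in the others costs $O(\theta^3)$. We get
\begin{equation}\label{site2}
\frac{d}{ds}\langle z^s_2\kappa_2\rangle=pb^2\bigl\langle\kappa_{12}^2
-4\kappa_{12}\kappa_{13}z^0_{23}+3\kappa_{12}\kappa_{34}z^0_{1234}\bigr\rangle
+O(\rho\theta^2)\ .
\end{equation}

We first evaluate the average with $\odd$ in place of $\kappa_2$. Put
$\chi=\langle z^0_2\rangle$, so that $0\leq\chi\leq1-m$. The first term is $m$.
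In the second, replicas $2,3$ must share a cluster and replica $1$ must lie
outside it. By (C1) this term is $-4\cdot\frac m2\chi$.

In the third term the clusters must be $\{1,3\},\{2,4\}$ or $\{1,4\},\{2,3\}$.
By (C1), the probability that the two given pairs branch at levels
$a,a'\geq j$ and separate from each other at level $i<j$ is
$\Delta_a\Delta_{a'}\Delta_i/6$. Given the marks up to level $i$, the two pairs
are independent. The sum over $a,a'$ of $\Delta_a\Delta_{a'}z^0_{1234}$ is
therefore the second moment of a variable with mean $\chi$. So the third term
is at least $3\cdot2\cdot\frac m6\chi^2$.

The three terms add up to at least $m(1-\chi)^2\geq m^3$. By (\ref{kappa}), the
average in (\ref{site2}) is then at least
$(m^3-32p\iota)\theta^2\geq c_0^3\theta^2/2$. Integrating (\ref{site2}) from
$s=0$ and using (\ref{site1}) and (\ref{rho}), we find
\begin{equation*}
V(y)-V(x)\leq-c\theta^2\leq-c\,t^{8(p-1)/p}\ .
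\end{equation*}
For small $t$ this gain exceeds the loss $Ct^8$ in (\ref{link}). This proves
(\ref{goal}) and Theorem \ref{fail}. \qed

\section{Conclusions}

At large connectivity and in zero field, Ultrametric RaMOSt determine the
pressure of $p$-XOR-SAT for odd $p$ as well. For even $p$ one may minimize the
trial function freely. For odd $p$, in the spin glass phase, free minimization
gives too small a value, and imposing the cavity equations restores the exact
one. The gap vanishes in the Gaussian limit, in agreement with the Parisi
formula.

We have not treated odd $p$ outside the regime of Theorem \ref{bound}. We also
do not determine how many levels are needed to violate the uncorrected bound,
nor whether that bound holds for structures whose kernels are all
non-negative.

\appendix

\section{Proof of Lemma \ref{rich}}

Here $\tau$ denotes either the shape of a single replica, written $\tau=1$, or
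a shape of three replicas in one cluster. Let $\ell\in\{1,3\}$ be its size.
By (C2), conditionally on $\eta$,
\begin{equation}\label{rep}
d_\tau(\phi,\eta)=\frac1{\Prob(\tau)}\,
\E\,\Omega\bigl(\mathbf 1_\tau\,\phi(S)\,\sigma^1\cdots\sigma^\ell\bigr)\ ,
\end{equation}
where $\Omega$ refers to the one-spin system on the cascade with parameters
$m_j,\dots,m_R$ and root mark $\eta$, and $S$ is evaluated at $\gamma^1$. In all
the systems below, $\E\,\Omega(\mathbf 1_\tau)=\Prob(\tau)$. This makes the
estimates uniform in $\tau$ and in the number of levels.

\smallskip\noindent\emph{The Gaussian counterpart.}
In (\ref{rep}) replace $W$ with $e^{\sigma U(\gamma)}$, where $U$ has covariance
$pb^2w_2^{p-1}$. Along a path, $U$ is a sum of independent increments, with
partial sums $U_j,\dots,U_R$. Replace $S$ with $U_j$, whose variance lies in
$[c,C]$ by Lemma \ref{sym}. Call the result $\hat d_\tau(\phi)$.

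The recursion for $X=\ln\cosh U$ gives $X_i=\Phi_i(U_i)$ with $\Phi_i$ even. By
Jensen's inequality $0\leq\Phi_i-\ln\cosh\leq pb^2/2$. Under the transition
densities of (C2), $(U_i)$ is a Markov chain, and the density of $U_j$ is bounded
below on bounded sets. Start the chain from $u$ at any level. Summation by parts
bounds its density with respect to the Gaussian walk by
$\exp(\max_iX_i-\min_iX_i)\leq C\exp(2\max_i|U_i-u|)$. Hence
\begin{equation}\label{tail}
\Prob_u\bigl(\max_i|U_i-u|>v\bigr)\leq Ce^{-cv^2}\ .
\end{equation}
The functions $M_i(u)=\E[\tanh U_R\mid U_i=u]$ are odd. By (\ref{tail}) they tend
to $1$ as $u\to\infty$, uniformly in $i$ and in the cascade. Choose $u_0$ so that
$M_i\geq1/2$ on $[u_0,\infty)$.

If the three replicas of $\tau$ branch at levels $j\leq a\leq a'$, then
\begin{gather*}
\hat d_1(\phi)=\E\,\phi(U_j)M_j(U_j)\ ,\qquad
\hat d_1(\phi)-\hat d_\tau(\phi)=\E\,\phi(U_j)h_\tau(U_j)\ ,\\
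h_\tau(u)=\E\bigl[M_a(U_a)\bigl(1-M_{a'}(U_{a'})^2\bigr)\mid U_j=u\bigr]\ .
\end{gather*}
The function $h_\tau$ is odd, and $|h_\tau(u)|\leq2(1-M_j(u))$, which tends to
zero uniformly as $u\to\infty$. On the other hand
$1-M_{a'}(U_{a'})^2\geq\E[\cosh^{-2}U_R\mid U_{a'}]$. So for $u\geq u_0$,
\begin{equation*}
h_\tau(u)\geq\frac12\E_u\cosh^{-2}U_R-\frac32\Prob_u(U_a<u_0)
\geq ce^{-2u}-Ce^{-c(u-u_0)^2}\ .
\end{equation*}
Hence there are $u_1,u_2>u_0$ and $c_1>0$, depending only on $p$ and $b$, such
that $h_\tau\geq c_1$ on $[u_1,u_1+1]$ and $|h_\tau|\leq c_1/4$ on
$[u_2,u_2+1]$, for all $\tau$.

Let $\phi_i$ be a non-zero smooth odd function which, on the positive axis,
takes values in $[0,1]$ and is supported in $[u_i,u_i+1]$. Then
$\hat d_1(\phi_i)\geq c$, and for three-replica shapes
\begin{equation*}
\bar r_\tau:=\frac{\hat d_\tau(\phi_2)}{\hat d_1(\phi_2)}\geq1-\frac{c_1}2\ ,
\qquad
\bar g_\tau:=\frac{\hat d_\tau(\phi_1)}{\hat d_1(\phi_1)}-\bar r_\tau
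\leq-\frac{c_1}2\ .
\end{equation*}
Both quantities are bounded. From now on $\phi$ is $\phi_1$ or $\phi_2$.

\smallskip\noindent\emph{Mean and variance.}
Let $\Prob_0$ be the law of $\eta$ before the change of measure in (C2). Under
$\Prob_0$, $\eta$ is a Poisson process of clauses with total intensity $p\alpha$.
Add to $\eta$ one clause, with prescribed marks at the levels before $j$ and
with strength $z\in[-t,t]$. The Gibbs average in (\ref{rep}) becomes
\begin{equation}\label{add}
\frac{\Omega\bigl(\mathbf 1_\tau\,\phi(S+z\bar u)\prod_{l\leq\ell}
\sigma^l(1+z\sigma^lu(\gamma^l))\bigr)}{\bigl(1+z\,\Omega(\sigma u)\bigr)^\ell}\ .
\end{equation}
Its first three derivatives in $z$ are bounded by $C\,\Omega(\mathbf 1_\tau)$.
Its expectation is even in $z$, because $w$ is symmetric at level $j$. So one
clause changes $d_\tau(\phi,\eta)$ by at most $Ct^2$. The Poincar\'e inequality
for Poisson processes gives
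\begin{equation*}
\mathrm{Var}_0\,d_\tau(\phi,\eta)\leq Cp\alpha t^4\leq Ct^2\ .
\end{equation*}

For the mean, interpolate with $P_{sp\alpha}$ clauses and the factor
$e^{\sqrt{1-s}\,\sigma U}$, giving $\phi$ the argument $S+\sqrt{1-s}\,U_j$.
In the $s$-derivative, one clause shifts the logarithm of the weight and the
argument of $\phi$ by
\begin{equation*}
tJ\sigma u-\tfrac12t^2u^2+O(t^3)\qquad\text{and}\qquad tJ\bar u\ .
\end{equation*}
Expand (\ref{add}) to second order. The first order term has mean zero. The term
$-t^2u^2/2$ contributes nothing, since its mean does not depend on
$(\sigma,\gamma)$. The remaining second order terms are cancelled by Gaussian
integration by parts, because $(U,U_j)$ has $p\alpha t^2$ times the covariance
of $(Ju,J\bar u)$. What is left is at most $C\alpha t^3\Prob(\tau)$. Thus
$|\E_0d_\tau-\hat d_\tau|\leq Ct$, and
\begin{equation}\label{L2}
\E_0\bigl(d_\tau(\phi,\eta)-\hat d_\tau(\phi)\bigr)^2\leq Ct^2\ .
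\end{equation}

\smallskip\noindent\emph{The law of the types.}
Let $P$ be the number of clauses in $\eta$, and let $X=\ln\Av_\sigma W$.
Jensen's inequality gives $X\geq\frac P2\ln(1-t^2)\geq-t^2P$. It also gives
$X_{j-1}\leq\ln\E[e^X\mid\eta]=0$, since the $u_\nu$ are independent and centered
given $\eta$. Thus $X_0,\dots,X_{j-1}$ all lie in $[-t^2P,0]$. By summation by
parts, the law of the types of $x$ has density at most $e^{t^2P}$ with respect
to $\Prob_0$. As $\E_0e^{2t^2P}\leq C$, every set $\mathcal B$ of types has
probability at most $C\,\Prob_0(\mathcal B)^{1/2}$.

Let $\mathcal A$ be the set of types for which
\begin{equation*}
\sum_{i=1}^2\Bigl[\bigl(d_1(\phi_i,\eta)-\hat d_1(\phi_i)\bigr)^2
+\int\bigl(d_\tau(\phi_i,\eta)-\hat d_\tau(\phi_i)\bigr)^2d\mu(\tau)\Bigr]
\leq C_1t^2\ .
\end{equation*}
By (\ref{L2}) and Markov's inequality, $\mathcal A$ has probability at least
$1-\iota$ if $C_1=C_1(p,b)$ is large enough. On $\mathcal A$ the denominators
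$d_1(\phi_i,\eta)$ are at least $c$ for small $t$, and the bounds on $r$ and $g$
follow. \qed

\end{document}
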